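\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\bf\large\MakeUppercase{On the Minimality of Optimal Vector Fields in Action Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Action Matching (AM) fits a gradient vector field to a given sequence of distributions. If the search is restricted to a small class of fields, the result no longer follows the sequence and, as a rule, misses its last distribution too. Optimal vector fields are an exception. Kornilov and Korotin showed that AM over them solves the Optimal Transport (OT) problem, so it reaches the last distribution exactly, whatever the sequence is. We ask whether a class can be exact in this sense without containing the optimal fields. We prove that it cannot, provided that it contains the zero field and its accelerations are precompact in $C^1$: such a class contains the quadratic OT solution for every pair of densities with finite second moments. No convexity, closedness or parametrization of the class is assumed, and the result is stable under small errors. Some regularity is necessary: we construct an exact class that contains zero, has uniformly bounded AM integrands, and contains no nonzero optimal field.

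\section{Background on related works}
We review Action Matching, the optimal vector fields and the transport duality needed later, and then state our question. Throughout, $q(x):=\|x\|^2/2$, the symbol $\nabla$ refers to the space variable, and $\mathcal P_{2,ac}(\R^D)$ is the set of densities with finite second moment.

\paragraph{Action Matching (AM) \cite{am}.}
Given distributions $\{p_t\}_{t\in[0,1]}$, AM looks for a scalar potential $s$ that minimizes
\begin{equation}\label{eq:am}
\cL_{AM}^{\{p_t\}}(s)=\int s_0\,p_0\,dx-\int s_1\,p_1\,dx+\int_0^1\!\!\int\Big[\frac{\partial s_t}{\partial t}+\frac12\|\nabla s_t\|^2\Big]p_t\,dx\,dt .
\end{equation}
We call the bracket the \emph{integrand} of $s$. Its gradient is the acceleration of particles that follow the field $\nabla s$. The unrestricted minimizer generates the whole sequence, and for that reason it transports $p_0$ to $p_1$.

\paragraph{Optimal Transport (OT) \cite{topics}.}
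For $p_0,p_1\in\mathcal P_{2,ac}(\R^D)$, the dual loss
\[
\cL_{OT}(\Psi)=\int\Psi\,p_0\,dx+\int\overline\Psi\,p_1\,dx
\]
has a minimizer $\Psi^*$ among proper lower semicontinuous convex functions. Here $\overline\Psi$ is the convex conjugate. The map $\nabla\Psi^*$ is the OT map for the quadratic cost. Moving each $x\sim p_0$ along the segment to $\nabla\Psi^*(x)$ gives the \emph{displacement interpolation}, which stays in $\mathcal P_{2,ac}(\R^D)$.

\paragraph{Matching with optimal vector fields \cite{ofm,kk}.}
The optimal vector field of a convex $\Psi$ moves $x$ to $\nabla\Psi(x)$ with constant velocity. Its potential is
\[
s_t^\Psi(x)=\inf_z\Big\{\Psi(z)-q(z)+\frac{\|x-z\|^2}{2t}\Big\}.
\]
Kornilov et al.\ \cite{ofm} showed that Flow Matching over these fields recovers OT from any initial plan; an entropic analogue is in \cite{light}. Kornilov and Korotin \cite{kk} observed that the integrand of $s^\Psi$ vanishes, so that $\cL_{AM}^{\{p_t\}}(s^\Psi)=\cL_{OT}(\Psi)+\mathrm{Const}$ for every sequence. Yi, Balakrishnan and Mena \cite{ybm} relate the AM and dual OT estimators over short time intervals. Zhang et al.\ \cite{pmot} obtain OT from a different matching loss, combined with an explicit terminal penalty.

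\paragraph{Lagrangian OT \cite{bb,oldnew}.}
For a function $V_t(x)$ and a curve $\gamma\in H^1([0,1];\R^D)$, put
\[
A_V(\gamma):=\int_0^1\Big[\frac12\|\dot\gamma_t\|^2+V_t(\gamma_t)\Big]dt,\qquad c_V(x,y):=\inf_{\gamma_0=x,\ \gamma_1=y}A_V(\gamma).
\]
Matching methods for such costs are developed in \cite{wlf,lfm}. Let $\cT(c)$ be the optimal cost of transporting $p_0$ to $p_1$ with a cost function $c$. We use Kantorovich duality in the following form \cite[Theorem 5.10(iii)]{oldnew}. If $c$ is continuous, bounded below and of at most quadratic growth, then an optimal plan exists, and
\begin{equation}\label{eq:dual}
\cT(c)=\max\Big\{\int s_1\,p_1\,dx-\int s_0\,p_0\,dx\Big\},
\end{equation}
where the maximum is over pairs with $s_1(y)=\inf_x[s_0(x)+c(x,y)]$ and $s_0(x)=\sup_y[s_1(y)-c(x,y)]$.

\paragraph{Gauss's principle \cite{ag,dls}.}
Gauss characterized the normal law as the only location model whose maximum likelihood estimate is always the sample mean. The result of \cite{kk} invites a question of the same kind. Optimal fields cannot follow a general sequence, yet their best fit always ends at $p_1$. \emph{What must a class of fields contain in order to have this property?} The matching results above start from a chosen class or loss and derive OT. We know of no earlier result in the converse direction.

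\section{Minimality of optimal vector fields}
In this section, we define exact classes and state that they contain the optimal vector fields.

\paragraph{Potentials.}
An \emph{integrand} is a function $V$ on $[0,1]\times\R^D$ such that $V,\nabla V,\nabla^2V$ are continuous and $\nabla^2V$ is bounded. To cover nonsmooth $s^\Psi$, we read the equation $\partial_ts+\frac12\|\nabla s\|^2=V$ in the usual variational sense. A \emph{potential with integrand $V$} is a function $s$ such that $s_0$ takes values in $(-\infty,+\infty]$, is not identically $+\infty$, and
\begin{equation}\label{eq:pot}
\begin{aligned}
s_t(x)&=\inf_{\gamma_t=x}\Big\{s_0(\gamma_0)+\int_0^t\Big[\frac12\|\dot\gamma_\tau\|^2+V_\tau(\gamma_\tau)\Big]d\tau\Big\},\\
s_0(x)&=\sup_{\gamma_0=x}\big\{s_1(\gamma_1)-A_V(\gamma)\big\}.
\end{aligned}
\end{equation}
The potentials with $V=0$ are exactly the $s^\Psi$. We identify potentials that differ by a function of time. The \emph{gap} of a curve is
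\[
\ell(s,\gamma):=s_0(\gamma_0)-s_1(\gamma_1)+A_V(\gamma)\in[0,+\infty],
\]
and curves with zero gap are the \emph{trajectories} of $s$. A $C^1$ solution of the equation with bounded continuous $\nabla^2s$ is called \emph{regular}. For it, the chain rule gives
\begin{equation}\label{eq:gap}
\ell(s,\gamma)=\frac12\int_0^1\|\dot\gamma_t-\nabla s_t(\gamma_t)\|^2dt,
\end{equation}
and likewise on $[0,t]$. So a regular $s$ satisfies \eqref{eq:pot}, and its trajectories are the solutions of $\dot\gamma_t=\nabla s_t(\gamma_t)$.

Every potential with $\|\nabla^2V\|_\infty\le M$ has three standard properties.
\begin{itemize}
\item[(P1)] The functions $s_0+(1+M)q$ and $-s_1+(1+M)q$ are convex.
\item[(P2)] A trajectory solves $\ddot\gamma_t=\nabla V_t(\gamma_t)$. Moreover, $\dot\gamma_0$ is a subgradient of $s_0$ at $\gamma_0$, and $\dot\gamma_1$ is a supergradient of $s_1$ at $\gamma_1$.
\item[(P3)] Different trajectories do not meet at times $t\in(0,1)$.
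\end{itemize}
Indeed, the actions of $\gamma_t+(1-t)z$ and $\gamma_t+tz$ have Hessians in $z$ at most $1+M$, which gives (P1). A trajectory minimizes the gap, and (P2) is its first-order condition. If two trajectories meet, exchanging their tails gives two curves whose gaps sum to zero. By (P2) these curves have no corners, so the two trajectories coincide.

\paragraph{Exact classes.}
A \emph{sequence} $\{p_t\}\subset\mathcal P_{2,ac}(\R^D)$ is given by the marginals of a random curve $\gamma$ of finite \emph{energy} $\EE[\|\gamma_0\|^2+\int_0^1\|\dot\gamma_t\|^2dt]$. With $V$ in the bracket of \eqref{eq:am}, we have
\begin{equation}\label{eq:amgap}
\cL_{AM}^{\{p_t\}}(s)=\EE\,\ell(s,\gamma)-\frac12\EE\int_0^1\|\dot\gamma_t\|^2dt .
\end{equation}
A potential \emph{transports} $p_0$ to $p_1$ if it has a random trajectory $\eta$ with $\eta_0\sim p_0$ and $\eta_1\sim p_1$. A class $\cS$ of potentials is \emph{exact} if, for every sequence, the AM loss has a minimizer over $\cS$ that transports $p_0$ to $p_1$. This minimizer may depend on the whole sequence, and nothing is required of its transport cost.

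A set $\cV$ of integrands is \emph{tame} if its Hessians have a common bound $M$ and it is compact for locally uniform convergence of $V,\nabla V,\nabla^2V$. A class is \emph{tame} if its integrands lie in a tame set. For example, it suffices that the accelerations $\nabla V$ be bounded in $C^{1,\nu}([0,1]\times\R^D)$ for some $\nu>0$ (normalize $V_t(0)=0$). The fields themselves may be large and nonsmooth. By \cite{kk}, the class $\{s^\Psi\}$ is tame and exact, and it contains $0=s^q$. It turns out to be the smallest such class, in the following sense.

\begin{theorem}\label{thm:min}
Let $\cS$ be a tame exact class that contains the zero potential.
\begin{itemize}
\item[(i)] $\cS$ contains $s^\Psi$ for every smooth strongly convex $\Psi$ such that $\Psi-q$ is constant outside a ball.
\item[(ii)] For all $p_0,p_1\in\mathcal P_{2,ac}(\R^D)$, some $s\in\cS$ solves the quadratic OT problem: for $p_0$-almost every $x$, the segment $(1-t)x+t\nabla\Psi^*(x)$ is a trajectory of $s$.
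\end{itemize}
\end{theorem}

\begin{proof}
Claim (i) is a special case of Theorem~\ref{thm:def} below. To deduce (ii), let $\gamma$ be the random segment of the displacement interpolation. Then
\[
\EE\,\ell(s^\Psi,\gamma)=\EE\big[\Psi(\gamma_0)+\overline\Psi(\gamma_1)-\langle\gamma_0,\gamma_1\rangle\big]=\cL_{OT}(\Psi)-\cL_{OT}(\Psi^*).
\]
It suffices to make this arbitrarily small with $\Psi$ as in (i). By \eqref{eq:amgap}, the AM minimizer $s\in\cS$ for this sequence then has $\EE\,\ell(s,\gamma)=0$.

Let $\Theta_j\uparrow\Psi^*$ be maxima of finitely many affine functions, and let $a\in(0,1)$. The conjugates of $\Theta_j+aq$ have quadratic growth. By coercivity, they decrease to $\overline{\Psi^*+aq}\le\overline{\Psi^*}$. Monotone convergence gives
\[
\lim_j\cL_{OT}(\Theta_j+aq)\le\cL_{OT}(\Psi^*)+a\int q\,p_0\,dx .
\]
Now replace $\Theta_j+aq$ by $\max\{\Theta_j+aq,\,q-C\}$ and convolve with a symmetric mollifier. The result is as in (i). Both operations increase the function, so they decrease its conjugate. For large $C$ and a narrow mollifier, they increase its integral against $p_0$ arbitrarily little. Taking $a$ small and $j$ large completes the proof.
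\end{proof}

\section{Exact classes are closed under deformations}
In this section, we prove a more general result, which starts from any regular potential and allows errors.

A \emph{deformation} is a family $\{\bar s^\lambda\}_{\lambda\in[0,1]}$ of regular potentials with a common integrand $\bar V$ and uniformly bounded Hessians, whose initial values $\sigma^\lambda:=\bar s_0^\lambda$ are such that $\sigma^\lambda-\sigma^0$ is smooth and compactly supported in $(\lambda,x)$. For $\Psi$ as in Theorem~\ref{thm:min}(i), with the constant set to zero, the potentials $s^{(1-\lambda)q+\lambda\Psi}$ form a deformation from $0$ to $s^\Psi$.

Let $X^\lambda(x)$ be the trajectory of $\bar s^\lambda$ starting at $x$, and let $\mu$ be the standard Gaussian distribution. We measure the distance to $\bar s^1$ by
\[
\Delta(s):=\int\ell\big(s,X^1(x)\big)\,d\mu(x).
\]
For regular $s$, this is half the mean squared difference between $\nabla s$ and $\nabla\bar s^1$ along the flow $X^1$.

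Call $\cS$ \emph{$\varepsilon$-exact} if, for every sequence of energy at most $1/\varepsilon$, some $s\in\cS$ has AM loss within $\varepsilon$ of the infimum over $\cS$ and transports $p_0$ to a distribution within Wasserstein-1 distance $\varepsilon$ of $p_1$.

\begin{theorem}\label{thm:def}
Fix a tame set $\cV$, a deformation $\{\bar s^\lambda\}$ and $\beta>0$. There is $\varepsilon>0$ such that every $\varepsilon$-exact class that has integrands in $\cV$ and contains $\bar s^0$ also contains a potential $s$ with $\Delta(s)\le\beta$. If the class is exact, it contains $\bar s^1$ itself.
\end{theorem}

The class is an arbitrary set, so no first-order conditions are available. We move inside it by using two interleaved grids of mesh $\delta$. Heavy masses on one grid make the minimizer keep some old trajectories, and this fixes its acceleration up to $o(\delta)$. Light masses on the other grid hardly affect the loss, but they must still be delivered, and this moves the field by order $\delta$. The grids then exchange roles. After $O(1/\delta)$ steps the field has moved by order one and the acceleration by $o(1)$. Two ingredients are classical: Step 2(b) is an elementary bound for functions with scattered zeros (cf.\ \cite{nww}), and Step 5 is a quantitative use of cyclical monotonicity \cite[Chapter 5]{oldnew}.

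\begin{proof}
Suppose that the first claim fails. Then there are $n^{-2}$-exact classes $\cS_n\ni\bar s^0$, with integrands in $\cV$, on which $\Delta>\beta$. Choose $R>1$ such that $\sigma^\lambda=\sigma^0$ for $\|x\|\ge R-1$, and put
\begin{gather*}
E:=\{\|x\|\ge R\},\qquad Z:=\{(t,X_t^0(x)):t\in[0,1],\ \|x\|\le R\},\\
J(s):=\int_E\ell\big(s,X^0(x)\big)\,d\mu(x).
\end{gather*}
The set $Z$ is compact, and $X^\lambda=X^0$ on $E$ by (P2).

\medskip\noindent\textbf{Step 1: limits.}
Let $s^n$ be potentials with integrands $V^n\in\cV$ and $J(s^n)\to0$. We show that, along a subsequence and after adding constants to $s^n$, the triples $(s_0^n,s_1^n,V^n)$ converge locally uniformly to a triple $w=(w_0,w_1,V)$ of continuous functions.

Along a subsequence, $V^n\to V$ in $\cV$ and $\ell(s^n,X^0(x))\to0$ for all $x$ in a dense set $E'\subset E$. Normalize $s_0^n(x_*)=0$ at one point $x_*\in E'$. Then $s_1^n(X_1^0(x_*))$ is bounded for large $n$. The inequality $\ell\ge0$ on segments now bounds $s_0^n$ from below and $s_1^n$ from above, locally uniformly. Hence, for each $x\in E'$, both $s_0^n(x)$ and $s_1^n(X_1^0(x))$ are bounded for large $n$. Every ball lies in the convex hull of finitely many points of $E'$, and the same holds for $X_1^0(E')$. So (P1) gives two-sided local bounds and then uniform local Lipschitz bounds. The Arzel\`a--Ascoli theorem applies.

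Define $\ell(w,\cdot)\ge0$ and the trajectories of $w$ by the same formula as before. Property (P2) still holds, and $\ell(s^n,\gamma^n)\to\ell(w,\gamma)$ whenever $\gamma^n\to\gamma$ in $C^1$. In particular, $X^0(x)$ is a trajectory of $w$ for every $x\in E$. From (P2) and the Lipschitz bounds we obtain:
\begin{itemize}
\item[(L1)] $\nabla V=\nabla\bar V$ outside $Z$, and $w_0-\sigma^0$ is constant on each component of $E$.
\item[(L2)] If $\eta^n$ are trajectories of $s^n$ and either $\eta_0^n$ or $\eta_1^n$ is bounded, then a subsequence converges in $C^1$ to a trajectory of $w$.
\end{itemize}
From now on, a \emph{limit} is a triple $w$ obtained in this way from potentials $s^n\in\cS_n$, along some subsequence of indices $n$.

\medskip\noindent\textbf{Step 2: two perturbation facts.}

(a) \emph{There are $\theta,K>0$ with the following property. Let $V\in\cV$ satisfy $\nabla V=\nabla\bar V$ outside $Z$ and $\|\nabla V-\nabla\bar V\|_\infty\le\theta$. Let $\sigma\in C^2$ satisfy $\sigma=\sigma^0$ on $E$ and $\|\sigma-\sigma^\lambda\|_{C^2}\le\theta$ for some $\lambda$. Then there is a regular potential $\tilde s$ with integrand $V$, $\tilde s_0=\sigma$ and $\|\nabla^2\tilde s\|_\infty\le K$.}

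By compactness of $\cV$ and $Z$, the norm $\|\nabla^2V-\nabla^2\bar V\|_\infty$ tends to zero with $\theta$. Let $X_t(x)$ solve $\ddot X_t=\nabla V_t(X_t)$ with $X_0=x$ and $\dot X_0=\nabla\sigma(x)$. It equals $X^\lambda_t(x)$ for $x\in E$. By continuous dependence for ODEs, $(X_t,\dot X_t)$ is $C^1$-close in $x$ to $(X_t^\lambda,\dot X_t^\lambda)$ for small $\theta$, uniformly in $t$ and $\lambda$. The maps $X_t^\lambda$ are uniformly bi-Lipschitz diffeomorphisms, hence so are the $X_t$. The method of characteristics gives $\tilde s$ with $\nabla\tilde s_t=\dot X_t\circ X_t^{-1}$.

(b) \emph{Let $f:\R^D\to\R^D$ have a zero in every closed ball of radius $r$, and let $\nabla f$ have modulus of continuity $\omega$. Then $\|f\|_\infty\le4r\,\omega(3r)$.}

At a zero $z$, choose a unit vector $v$ on which $\nabla f(z)$ attains its norm, and a zero $z'$ within distance $r$ of $z+2rv$. Then
\[
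r\|\nabla f(z)\|\le\|\nabla f(z)(z'-z)\|\le3r\,\omega(3r).
\]
Every point is within distance $r$ of a zero, and the bound follows.

By compactness, one modulus $\omega$ serves for all $f=\nabla V'_t-\nabla V_t$ such that $V,V'\in\cV$ have equal gradients outside $Z$. We fix this $\omega$.

\medskip\noindent\textbf{Step 3: the induction.}
Let $\chi:\R^D\to[0,1]$ be smooth, radially nonincreasing, equal to $1$ near the origin and supported in $\{\|y\|<1/2\}$. Choose $\kappa>0$ such that $y\mapsto\langle v,y\rangle\chi(y/\delta)$ has $C^2$ norm at most $\theta$ whenever $\delta\le1$ and $\|v\|\le2\kappa\delta$. With $\Lambda:=1+\sup\|\partial_\lambda\nabla\sigma^\lambda\|$, put
\[
c:=\tfrac12e^{-2K},\qquad r:=e^K(\sqrt D+1)\delta,\qquad\alpha:=4r\,\omega(3r),\qquad N:=\Big\lceil\frac{\Lambda}{\kappa\delta}\Big\rceil .
\]
As $\delta\to0$, we have $\alpha=o(\delta)$ and $N\alpha\to0$. Fix $\delta\le1$ so small that
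\begin{equation}\label{eq:small}
N\alpha\le\theta,\qquad\alpha<c\delta,\qquad(1+M/c)\,\alpha\le\kappa\delta .
\end{equation}
Let $G:=\{x\in\delta\mathbb Z^D:\|x\|\le R-\delta\}$. Let $G_k$ consist of the points of $G$ whose first coordinate, divided by $\delta$, has the parity of $k$. We prove the following for $k=0,\dots,N$.
\begin{itemize}
\item[(I$_k$)] There is a limit $w=(w_0,w_1,V)$ with $\|\nabla V-\nabla\bar V\|_\infty\le k\alpha$ which has, from every $x\in G_k$, a trajectory whose initial velocity $\xi_x$ satisfies $\|\xi_x-\nabla\sigma^{k/N}(x)\|\le\kappa\delta$.
\end{itemize}
For $k=0$, take $\bar s^0$. Assume (I$_k$) with $k<N$, let $\lambda:=(k+1)/N$, and define
\[
\sigma(y):=\sigma^\lambda(y)+\sum_{x\in G_k}\big\langle\xi_x-\nabla\sigma^\lambda(x),\,y-x\big\rangle\,\chi\Big(\frac{y-x}{\delta}\Big).
\]
The summands have disjoint supports, which avoid $E$ and $G_{k+1}$, and $\|\xi_x-\nabla\sigma^\lambda(x)\|\le2\kappa\delta$. Step 2(a) therefore gives a regular potential $\tilde s$ with integrand $V$ and $\tilde s_0=\sigma$. It need not belong to any $\cS_n$. Denote its trajectories by $X(x)$. By (P2), $X(x)$ is a trajectory of $w$ for $x\in G_k\cup E$. For $x\in G_{k+1}$, it has initial velocity $\nabla\sigma^\lambda(x)$.

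\medskip\noindent\textbf{Step 4: the heavy grid fixes the acceleration.}
Let $s^n\in\cS_n$ be the potentials that define $w$. Let $U_{x,n}$ be the uniform distribution on the ball of radius $1/n$ around $x$, and let $m_n$ be the probability measure proportional to
\[
\mu|_E+\sum_{x\in G_k}U_{x,n}+\frac1n\sum_{x\in G_{k+1}}U_{x,n}.
\]
The random curve $X(y)$, $y\sim m_n$, defines a sequence of densities whose energy is bounded in $n$. For large $n$, let $\hat s^n\in\cS_n$ be the potential that $n^{-2}$-exactness provides for this sequence. By \eqref{eq:amgap},
\[
\int\ell(\hat s^n,X(y))\,dm_n(y)\le\int\ell(s^n,X(y))\,dm_n(y)+n^{-2}\longrightarrow0 .
\]
The right side tends to zero because $J(s^n)\to0$, because $\ell(w,X(x))=0$ for $x\in G_k$, and because the remaining balls have vanishing mass.

The weights of $E$ and of the balls around $G_k$ are bounded below. Thus $J(\hat s^n)\to0$, a subsequence of $\hat s^n$ defines a limit $w'=(w_0',w_1',V')$, and $X(x)$ is a trajectory of $w'$ for all $x\in G_k\cup E$. By (P2), the function $\nabla V'_t-\nabla V_t$ vanishes on $X_t(G_k\cup E)$. This set meets every closed ball of radius $r$, since $X_t$ is onto and $e^K$-Lipschitz. Step 2(b) gives
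\begin{equation}\label{eq:force}
\|\nabla V'-\nabla V\|_\infty\le\alpha .
\end{equation}

\medskip\noindent\textbf{Step 5: the light grid moves the field.}
Put $\psi:=w_0'-\sigma$. Suppose that a trajectory $\eta$ of $w'$ starts at $b$ and ends at $X_1(a)$. Let $d:=\|\eta-X(a)\|_\infty\ge\|a-b\|$. Since $\ell(w',\eta)=\ell(\tilde s,X(a))=0$, the definition of the gap gives
\begin{multline*}
\ell(w',X(a))+\ell(\tilde s,\eta)\\
=\psi(a)-\psi(b)+\int_0^1\big[(V'_t-V_t)(X_t(a))-(V'_t-V_t)(\eta_t)\big]dt .
\end{multline*}
Formula \eqref{eq:gap} and Gronwall's inequality, applied backward from $t=1$, give $\ell(\tilde s,\eta)\ge cd^2$. Together with \eqref{eq:force}, this yields
\begin{equation}\label{eq:edge}
\psi(a)-\psi(b)\ge cd^2-\alpha d .
\end{equation}

By the choice of $\hat s^n$, we can couple a random trajectory $\eta$ of $\hat s^n$ and a random point $a$ so that
\[
\eta_0\sim m_n,\qquad a\sim m_n,\qquad\EE\|\eta_1-X_1(a)\|\le n^{-2}.
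\]
Call the small balls and the components of $E$ \emph{pieces}. The numbers $\Pr(\eta_0\in P,\ a\in Q)$ form a flow on the finite set of pieces, with equal inflow and outflow at each piece. Such a flow is a weighted sum of simple directed cycles, loops included. The number of possible cycles does not depend on $n$.

Fix $x\in G_{k+1}$. Its ball has mass of order $1/n$, so it lies on a cycle of weight at least $c'/n$, with $c'>0$ independent of $n$. Along a subsequence, this cycle is the same. For each of its arrows $P\to Q$, there are then a trajectory $\eta^n$ of $\hat s^n$ and a point $a_n$ with
\[
\eta_0^n\in P,\qquad a_n\in Q,\qquad\|\eta_1^n-X_1(a_n)\|\le\frac1{c'n}.
\]
We claim that the cycle is a loop. Suppose that it is not.

If $D\ge2$, the set $E$ is a single piece, so every arrow has a ball at one end. By (L2), each arrow gives a trajectory of $w'$ from some $b$ to some $X_1(a)$. The points $a,b\in G\cup E$ come from different pieces, so $d\ge\delta$. Then \eqref{eq:edge} and \eqref{eq:small} give $\psi(a)>\psi(b)$. By (L1), $\psi$ is constant on $E$. Hence $\psi$ increases strictly all the way around the cycle, which is impossible.

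If $D=1$, let $Q$ be the rightmost piece of the cycle, with arrows $P\to Q\to P'$. The map $X_1$ is increasing and bi-Lipschitz. So, for large $n$, the trajectory of the first arrow starts to the left of the trajectory of the second and ends to its right. This contradicts (P3).

The cycle is therefore a loop, and (L2) gives a trajectory $\eta$ of $w'$ from $x$ to $X_1(x)$. Inequality \eqref{eq:edge} with $a=b=x$ gives $d\le\alpha/c$. The difference $\zeta:=\eta-X(x)$ vanishes at both ends, and $\|\ddot\zeta\|_\infty\le\alpha+Md$ by (P2) and \eqref{eq:force}. Hence
\[
\|\dot\eta_0-\nabla\sigma^\lambda(x)\|=\Big\|\int_0^1(1-t)\,\ddot\zeta_t\,dt\Big\|\le(1+M/c)\,\alpha\le\kappa\delta .
\]
This holds for every $x\in G_{k+1}$. With \eqref{eq:force}, it shows that $w'$ satisfies (I$_{k+1}$).

\medskip\noindent\textbf{Step 6: conclusion.}
Take $\delta_j\to0$, and let $w^j$ be the limits given by (I$_N$). Choose $s^j\in\bigcup_n\cS_n$ with $J(s^j)\le1/j$ whose triple is within $1/j$ of $w^j$ on $\{\|x\|\le j\}$. By Step 1, a subsequence converges, up to constants, to a triple $w$.

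For $\|x\|\le R$, choose points $x_j\to x$ in the final grids. The trajectories of $w^j$ from $x_j$ given by (I$_N$) have initial velocities that tend to $\nabla\sigma^1(x)$. Their acceleration fields tend uniformly to $\nabla\bar V$, because $N\alpha\to0$. So these trajectories converge in $C^1$ to $X^1(x)$, and $\ell(w,X^1(x))=0$. Therefore
\[
\Delta(s^j)=J(s^j)+\int_{\|x\|<R}\ell\big(s^j,X^1(x)\big)\,d\mu(x)\longrightarrow0 .
\]
This contradicts $\Delta>\beta$ and proves the first claim.

Now let $\cS$ be exact. Then $\inf_\cS\Delta=0$. By \eqref{eq:amgap}, $\Delta$ is an AM loss up to a constant, so the infimum is attained at some $s\in\cS$. Step 1, applied to the constant sequence $s$, shows that $s_0$ and $s_1$ are finite and continuous. Hence every $X^1(x)$ is a trajectory of $s$. By (P2), the integrand of $s$ has gradient $\nabla\bar V$, and $s_0-\sigma^1$ is constant. Thus $s=\bar s^1$ up to a function of time.
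\end{proof}

\section{Necessity of the assumptions}
In this section, we show that neither assumption on the exact class in Theorem~\ref{thm:min} can be dropped.

For a smooth compactly supported $V$, let $\cS_V$ be the class of all potentials with integrand $V$. Duality \eqref{eq:dual} gives
\begin{equation}\label{eq:fibre}
\min_{s\in\cS_V}\cL_{AM}^{\{p_t\}}(s)=\int_0^1\!\!\int V_t\,p_t\,dx\,dt-\cT(c_V).
\end{equation}
Join the pairs of an optimal plan by measurably chosen least-action curves. These curves have zero expected gap for a minimizer $s$, so $s$ transports $p_0$ to $p_1$. Thus $\cS_V$ is tame and exact. For $V\neq0$ it contains no optimal field, so the assumption $0\in\cS$ is needed. Tameness is also needed, and a uniform bound on the integrands cannot replace it.

\begin{theorem}\label{thm:counter}
In every dimension there is an exact class that contains zero, has smooth integrands with values in $[-1,0]$, and contains no nonzero optimal field. Conclusion (ii) of Theorem~\ref{thm:min} fails for it even when $p_0$ is Gaussian and $p_1\ne p_0$ is a translate of $p_0$.
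\end{theorem}

\begin{proof}
We make transport cheaper along thin tubes, which a fixed sequence of densities hardly visits. Put
\[
g(\xi):=\tfrac12\min\{\|\xi\|^2,1\},\qquad L:=q-g,\qquad L_n:=L+g/n=q-\theta_ng,
\]
where $n\ge2$ and $\theta_n:=1-1/n$. The function $L_n=\max\{q/n,\ q-\theta_n/2\}$ is convex. Let $z$ range over the finitely many constant-speed segments with both ends in $n^{-1}\mathbb Z^D\cap\{\|x\|\le n\}$. With $\chi$ as in Step 3 and $\rho\le1$, define
\[
V_t^{n,\rho}(x):=\prod_z\Big(1-\theta_n\,g(\dot z)\,\chi\Big(\frac{x-z_t}{\rho}\Big)\Big)-1\in[-1,0].
\]
As $\rho\downarrow0$, these functions increase to a function $W^n$. It vanishes off the segments, and $W_t^n(z_t)=-\theta_ng(\dot z)$ for all but finitely many $t$. Any curve satisfies $\dot\gamma=\dot z$ almost everywhere on $\{t:\gamma_t=z_t\}$. Writing $\xi:=\gamma_1-\gamma_0$, we get from Jensen's inequality
\begin{equation}\label{eq:thin}
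A_{W^n}(\gamma)\ge\int_0^1L_n(\dot\gamma_t)\,dt\ge L_n(\xi).
\end{equation}

We claim that, for all small $\rho$, every curve satisfies $A_{V^{n,\rho}}(\gamma)\ge L_n(\xi)-n^{-2}$. Since $L_n\le q$, a curve that violates this has
\[
\frac12\int_0^1\|\dot\gamma_t-\xi\|^2dt+\int_0^1V_t^{n,\rho}(\gamma_t)\,dt<-n^{-2}.
\]
So $\int_0^1\|\dot\gamma_t-\xi\|^2dt\le2$, and the curve spends time at least $n^{-2}$ in $\{\|x\|\le n+1\}$. Such curves are bounded in $H^1$. If they existed for arbitrarily small $\rho$, lower semicontinuity and monotonicity in $\rho$ would give a weak limit with $A_{W^n}(\gamma)\le L_n(\xi)-n^{-2}$. This contradicts \eqref{eq:thin}.

Fix such a $\rho$, small enough that the support of $V^n:=V^{n,\rho}$ has measure at most $1/n$. The cost $c_n:=c_{V^n}$ then satisfies
\begin{equation}\label{eq:cost}
L_n(y-x)-n^{-2}\le c_n(x,y)\le q(y-x),\qquad\limsup_n c_n(x,y)\le L(y-x).
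\end{equation}
For the last bound, take a segment $z$ whose ends are within $\sqrt D/n$ of $x$ and $y$. Join it during $[0,1/n]$, follow it, and leave it during $[1-1/n,1]$. This curve has action at most $L_n(\dot z)+O(1/n)$.

Let $\cS:=\{0\}\cup\bigcup_{n\ge2}\cS_{V^n}$. Fix a sequence, and let $F_n$ be the value \eqref{eq:fibre} for $V^n$. We regard $L$ and $g$ as costs of the displacement $y-x$. The integral $\int_0^1\!\int V_t^np_t\,dx\,dt$ is nonpositive, and it tends to zero by absolute continuity. Hence \eqref{eq:cost} and Fatou's lemma give
\[
F_n\longrightarrow-\cT(L)\le0,\qquad F_n\le-\cT(L)-\frac{\cT(g)}{n}+\frac1{n^2}.
\]
If $p_0\ne p_1$, then $\cT(g)>0$, so $F_n$ lies strictly below its limit for large $n$. The minimum of $F_n$ over $n$ is therefore attained and is negative, whereas the zero potential has loss $0$. If $p_0=p_1$, then $F_n\to0$, so either the minimum of $F_n$ is attained and negative, or the zero potential is a minimizer. In every case some minimizer over $\cS$ transports $p_0$ to $p_1$. Thus $\cS$ is exact.

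Finally, $\nabla V^n\not\equiv0$, so no member of $\cS_{V^n}$ is an optimal field. The OT segments from a Gaussian to its translate fill $[0,1]\times\R^D$. By (P2), they cannot almost all be trajectories of such a member, and they are not trajectories of the zero potential.
\end{proof}

We do not know whether Theorem~\ref{thm:min} holds under intermediate assumptions, such as equicontinuity of the integrands.

\medskip
\noindent\textit{Optimal Transport appears in restricted Action Matching even when no transport cost is asked for. A tame model that can stand still, and whose best fit always delivers the target distribution, already contains the quadratic OT solution for every pair of densities.}

\end{document}
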